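# A Short Proof of the Stackelberg Equilibrium Theorem for Multi-Period Demand Response Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the equilibrium theorem of Alshehri, Liu, Chen, and Başar for a pricing game between utility companies and budget-constrained users. As in their work, the users' budgets are assumed sufficient for participation at the allowed prices. The users' problem is solved by the arithmetic-geometric mean inequality, and the companies' game reduces to one increasing equation in one unknown. If some allowed price vector respects the power availability constraints, a Stackelberg equilibrium exists, and it is unique when there are at least two companies. It is given by the known closed-form prices whenever these are allowed. With one company, uniqueness can fail, but the closed-form prices, if allowed, remain the only equilibrium that sells all available power.

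## I. Introduction

Demand response management uses prices to match electricity consumption to the available supply. When several utility companies (UCs) serve the same users, each UC must anticipate both its competitors' prices and the users' reactions. This leads to a Stackelberg game in which the UCs lead and the users follow.

Maharjan et al. [1] studied such a game over a single period. Alshehri, Liu, Chen, and Başar [2] extended it to $K$ companies and $T$ periods. Their main result [2, Theorem 3] asserts that the leaders have a unique Nash equilibrium, that the Stackelberg equilibrium is unique, and that both have closed forms. Its proof derives the demands from the Karush-Kuhn-Tucker conditions, takes the availability constraints to be tight, and inverts a $KT\times KT$ matrix by the Sherman-Morrison formula. It then checks positivity, perturbs one price at a time, and invokes an existence theorem for concave games. The extended version [3] builds on the same optimality conditions and the same matrix.

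The proof given here needs no multipliers, matrices, or general existence theorem. It rests on two facts. A UC with a competitor wants the sum of its own prices to be as small as possible, and the constraints impose a least price vector. That vector is the equilibrium. The argument covers simultaneous changes of all of a UC's prices, and it does not assume in advance that the constraints are tight.

Several ingredients are known. The demands form a linear expenditure system [4]. The revenue formula (7) below and the constancy of $p_i(G_i+Z)$ at the closed-form prices are recorded in [2, Remarks 1 and 2], and [3] notes that equilibrium revenues add up to the total budget. We rederive these identities and use them as the starting point. Reducing a game to one equation in an aggregate goes back to Selten [5]; see also Cornes and Hartley [6]. Least feasible vectors play a similar role in Yates's treatment of power control [7]. For linear utilities, an argument that market-clearing prices form a Nash equilibrium is sketched in [8, Appendix F]. No result of these works is used in the proofs.

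The statement in [2] needs two qualifications. Uniqueness requires $K\ge2$, unless selling all available power is imposed. The price bounds must also admit a feasible price vector, and the closed form applies only if it lies within them. We prove the theorem with these qualifications and show that it is false without them.

Section II describes the model, and Section III contains the proof. Section IV gives the counterexamples, and Section V concludes.

## II. Problem Formulation

There are $K\ge1$ UCs, $N\ge1$ users, and $T\ge1$ periods. We call a company-period pair $i=(k,t)$ an *offer*, and write $p_i$, $G_i$, $d_{n,i}$ for the quantities $p_k(t)$, $G_k(t)$, $d_{n,k}(t)$ of [2]. There are $M=KT$ offers, and $I_k$ is the set of those made by UC $k$. Price vectors range over
$$\mathcal L=\prod_i\,[p_i^{\min},p_i^{\max}],\qquad 0<p_i^{\min}\le p_i^{\max}.$$

### A. User-Side

User $n$ has a budget $B_n\ge0$, an energy need $E_n^{\min}\ge0$, and parameters $\gamma_n,\zeta_n>0$. Given $p\in\mathcal L$, she maximizes
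$$\gamma_n\sum_i\ln(\zeta_n+d_{n,i})\tag{1}$$
subject to
$$\sum_i p_id_{n,i}\le B_n,\qquad \sum_i d_{n,i}\ge E_n^{\min},\qquad d_{n,i}\ge0\ \text{ for all } i.\tag{2}$$
Put $B=\sum_nB_n$ and $Z=\sum_n\zeta_n$. We take $B>0$.

### B. Company-Side

Let $D_i(p)$ be the users' total optimal demand for offer $i$, and let $G_i>0$ be the power available for it. UC $k$ chooses its own prices to maximize its revenue
$$U_k(p)=\sum_{i\in I_k}p_iD_i(p)\tag{3}$$
subject to
$$D_i(p)\le G_i\quad\text{for all } i\in I_k.\tag{4}$$

A vector $p\in\mathcal L$ is *feasible* if (4) holds for every $k$. A *deviation* of UC $k$ from $p$ is a vector $q\in\mathcal L$ that agrees with $p$ outside $I_k$ and satisfies (4) for that $k$. A feasible $p$ is a *Nash equilibrium* if no UC has a deviation that increases its revenue. A *Stackelberg equilibrium* consists of the users' optimal response map and a Nash equilibrium of the UCs. All prices are announced at the outset, so these equilibria are open-loop.

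## III. The Stackelberg Game

### A. Followers-Side Analysis

Define
$$c_n(p)=\frac{B_n+\zeta_n\sum_ip_i}{M},\qquad d^*_{n,i}(p)=\frac{c_n(p)}{p_i}-\zeta_n.\tag{5}$$
Throughout this section we make the sufficient-budget assumption of [2, Section III-C].

**Assumption 1.** For every $n$ and every $p\in\mathcal L$, the numbers $d^*_{n,i}(p)$ are nonnegative and their sum is at least $E_n^{\min}$.

In [2], these inequalities are rearranged into a lower bound on $B_n$.

**Theorem 1.** *Under Assumption 1, $d_n^*(p)$ is the unique optimal response of user $n$ to each $p\in\mathcal L$.*

*Proof.* Let $d_n$ satisfy (2), and put $x_i=p_i(\zeta_n+d_{n,i})>0$. The utility (1) is a strictly increasing function of $\prod_ix_i$, and the budget constraint says that the mean of the $x_i$ is at most $c_n(p)$. By the arithmetic-geometric mean inequality, $\prod_ix_i\le c_n(p)^M$. Equality holds exactly when every $x_i=c_n(p)$, that is, when $d_n=d_n^*(p)$. This vector costs exactly $B_n$, and it meets the other constraints by Assumption 1. ∎

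### B. Leaders-Side Analysis

Let $c(p)=(B+Z\sum_ip_i)/M$, and let $R_i(p)=p_iD_i(p)$ be the revenue from offer $i$. Summing (5) over the users gives
$$D_i(p)=\frac{c(p)}{p_i}-Z,\qquad R_i(p)=c(p)-Zp_i,\qquad \sum_iR_i(p)=B.\tag{6}$$
Summing $R_i$ over $I_k$ gives
$$K\,U_k(p)=B+Z\sum_{i\notin I_k}p_i-(K-1)Z\sum_{i\in I_k}p_i.\tag{7}$$

When $c(p)=x$, the price floor and the availability constraint bound the price of offer $i$ from below by $\varphi_i(x)$, and its revenue from above by $r_i(x)$, where
$$\begin{aligned}\varphi_i(x)&=\max\Big\{p_i^{\min},\ \frac{x}{G_i+Z}\Big\},\\ r_i(x)&=x-Z\varphi_i(x)=\min\Big\{x-Zp_i^{\min},\ \frac{G_i\,x}{G_i+Z}\Big\}.\end{aligned}\tag{8}$$
More precisely, (6) shows that for $p\in\mathcal L$,
$$D_i(p)\le G_i\iff p_i\ge\varphi_i(c(p))\iff R_i(p)\le r_i(c(p)).\tag{9}$$

Each $r_i$ is continuous, strictly increasing, and unbounded above, with $r_i(0)\le0$. Hence exactly one number $c^*>0$ satisfies
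$$\sum_ir_i(c^*)=B.\tag{10}$$
Set $p_i^*=\varphi_i(c^*)$. Then (10) reads $Mc^*-Z\sum_ip_i^*=B$, so $c(p^*)=c^*$.

Since $KT-\sum_jZ/(G_j+Z)=\sum_jG_j/(G_j+Z)$, the closed-form prices of [2] are the positive numbers
$$\bar p_i=\frac{\bar c}{G_i+Z},\qquad\text{where}\quad \bar c=\frac{B}{\sum_jG_j/(G_j+Z)}.\tag{11}$$

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $\bar p\in\mathcal L$, then $p^*=\bar p$, and this is the only $p\in\mathcal L$ with $D_i(p)=G_i$ for all $i$.*
2. *Let $p\in\mathcal L$, and suppose that each offer $i$ satisfies $D_i(p)\le G_i$ or $p_i=p_i^*$. Then $p\ge p^*$ in every coordinate.*

*Proof.* 1) Since $\bar p_i\ge p_i^{\min}$, we have $\varphi_i(\bar c)=\bar p_i$ and $r_i(\bar c)=G_i\bar c/(G_i+Z)$. Thus $\bar c$ solves (10), so $p^*=\bar p$ and $c(\bar p)=\bar c$. By (6), $D_i(\bar p)=G_i$. Conversely, if $D_i(p)=G_i$ for all $i$, then $p_i=c(p)/(G_i+Z)$, and $\sum_ip_iG_i=B$ forces $c(p)=\bar c$.

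2) Suppose that $c(p)<c^*$. If $D_i(p)\le G_i$, then $R_i(p)\le r_i(c(p))<r_i(c^*)$. If $p_i=p_i^*$, then $R_i(p)=c(p)-Zp_i^*<r_i(c^*)$ as well. Summing over $i$ gives $B<B$, which is absurd. Hence $c(p)\ge c^*$, and every offer with $D_i(p)\le G_i$ has $p_i\ge\varphi_i(c(p))\ge p_i^*$. The remaining offers have $p_i=p_i^*$. ∎

### C. Existence and Uniqueness of the Stackelberg Equilibrium

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\mathcal L$ contains a feasible vector, as it does when $\bar p\in\mathcal L$.*

1. *The vector $p^*$ is a Nash equilibrium of the leaders' game. If $K\ge2$, it is the only one.*
2. *The pair $(d^*,p^*)$ is a Stackelberg equilibrium. If $K\ge2$, it is the only one.*
3. *If $\bar p\in\mathcal L$, this equilibrium is given by the closed forms (5) and (11). For every $K\ge1$, it is then the only equilibrium that sells all available power.*

*Proof.* 1) *Existence.* Applying part 2 of Theorem 2 to a feasible $p$ gives $p^{\min}\le p^*\le p\le p^{\max}$. Thus $p^*\in\mathcal L$, and $p^*$ is feasible by (9). The same part applies to any deviation $q$ of UC $k$ from $p^*$, because the offers in $I_k$ satisfy (4) and the other prices are unchanged. So $q\ge p^*$, and (7) gives $U_k(q)\le U_k(p^*)$.

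*Uniqueness.* Let $K\ge2$, and let $p$ be a Nash equilibrium. By (9), $p_i\ge\varphi_i(c(p))$ for all $i$. If this is strict for some $i$, lower that price to $\varphi_i(c(p))$ and call the resulting vector $q$. Then $q\in\mathcal L$ and $c(q)<c(p)$, so
$$q_j\ge\varphi_j(c(p))\ge\varphi_j(c(q))\quad\text{for all } j.$$
Hence $q$ is feasible. By (7), the UC making offer $i$ earns strictly more at $q$, a contradiction. Therefore $p_i=\varphi_i(c(p))$ for all $i$, and $\sum_ir_i(c(p))=\sum_iR_i(p)=B$. By (10), $c(p)=c^*$, so $p=p^*$.

2) Combine part 1 with the uniqueness of the users' response in Theorem 1.

3) This follows from part 1 of Theorem 2. ∎

**Remark 1.** Assumption 1 is used only to identify (5) as the users' response. If (5) is instead taken as the definition of that response, the statements about the leaders' game hold without it. They then also hold when all positive prices are allowed, by the same proof with $p_i^{\min}=0$ and $p_i^{\max}=\infty$.

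**Remark 2.** The displayed Nash inequality in [2] does not repeat the constraint (4), although (4) is part of each UC's problem there and is used in the proof. It must be retained. Without it, (7) shows that for $K\ge2$ every UC would simply charge its minimum prices.

## IV. Numerical Results

Three small instances show why the hypotheses are needed. In each, $T=1$ and $\gamma_n=\zeta_n=1$.

*One company.* Take $K=N=1$, $B=G_1=1$, $E_1^{\min}=0$, and $\mathcal L=[1,2]$. Assumption 1 holds and $\bar p=1$. At every $p\in\mathcal L$, the demand is $1/p\le1$ and the revenue is $1$. Every allowed price is therefore an equilibrium, so the uniqueness asserted in [2] fails for $K=1$. In general, (7) shows that a single UC earns $B$ at every feasible vector.

*Binding price bounds.* Take $K=2$, $N=1$, $B=4$, $G=(1,1)$, and $E_1^{\min}=0$. Then $\bar p=(2,2)$, and Assumption 1 says that $|p_1-p_2|\le4$ on $\mathcal L$. If $\mathcal L=[1,3/2]^2$, a feasible vector would give total revenue at most $3$, contradicting (6). So no equilibrium exists.

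If instead $\mathcal L=[5,6]\times[2,6]$, then $c^*=6$ and the equilibrium is $p^*=(5,3)$. Moving only the out-of-range coordinate of $\bar p$ to its bound, as suggested in [2], gives $(5,2)$. That vector is infeasible, since $D_2=7/4$ there.

*Budgets sufficient only at the closed-form prices.* Take $K=N=2$, $B_1=B_2=9$, $E_1^{\min}=7$, $E_2^{\min}=0$, $G=(10,4)$, and $\mathcal L=[1,1.02]\times[2,3]$. Then $\bar p=(1,2)$, and each user demands $(5,2)$ there. The inequalities in Assumption 1 thus hold at $\bar p$, where UC 1 earns $10$.

Let UC 1 raise its price to $1.02$. By (5), user 2 now buys $499/102$ from it. User 1 still exhausts her budget, and along her budget line the energy constraint reads $d_{1,1}\ge250/49$. Her utility is strictly concave on that line and peaks at $499/102<250/49$, so she buys $250/49$. The total demand on UC 1 lies between $9.99$ and $10$, and its revenue exceeds $10.18$. Hence $\bar p$ is not an equilibrium, and it is not enough to impose Assumption 1 at $\bar p$ alone.

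## V. Conclusions and Future Directions

When budgets are sufficient, some allowed price vector is feasible, and at least two UCs compete, the unique equilibrium prices of the game in [2] are its least feasible prices. They are determined by the scalar equation (10), which gives the closed form (11) whenever that lies within the price bounds.

The last example leaves a question for further study. When a user's energy constraint binds, she may buy more of an offer after its price rises, and the identities (6) no longer describe the demand. It would be useful to know when an equilibrium exists in that regime.
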